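# Polynomial Variational Approximation of Bayesian Logistic and Poisson Regression: The Log Marginal Likelihood to Any Fixed Error per Parameter

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Variational methods replace the randomness of Monte Carlo integration by optimisation, and they pay for this with a bias. For Bayesian generalised linear models with $n$ observations and a fixed number $p$ of parameters, Moran (2013) studied the Gaussian variational approximation. She related it to the classical information criteria and showed that its bound on the marginal likelihood dominates the auxiliary variable and local variational bounds. When $p$ is comparable to $n$, however, the Gaussian bound can itself miss the log marginal likelihood by a constant multiple of $p$. This raises the question of whether a tractable deterministic method must lose so much.

The sharper guarantees that we know of restrict the data. The bounds of Katsevich and Rigollet (2024) for the Gaussian approximation need $p^2/n$ to be small. The expansions of Katsevich and Katsevich (2026) need derivative bounds and $p^{k+1}/n^k\to0$ for some $k$. In higher dimensions an error of $o(p)$ is available for designs satisfying a mean field condition (Mukherjee, Qiu and Sen 2024), and for random designs under a correctly specified prior (Barbier et al. 2019). Randomised algorithms handle all log-concave integrands (Lovász and Vempala 2006). The deterministic problem for general designs is closely tied to computing the volume of a polytope, since steep logistic terms act as linear constraints. For a $p$-dimensional polytope with $m$ facets, Barvinok and Rudelson (2024) obtain a factor $C^{m-p}$ in polynomial time, with $C>1$ an absolute constant. The methods of Dadush and Vempala (2013) reach a factor $(1+\varepsilon)^p$ in time exponential in $p$.

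This paper constructs a convex variational programme that determines the log marginal likelihood to within $\varepsilon p$. It applies to logistic and Poisson regression with a $\mathcal N(\mathbf 0,\sigma_\beta^2\mathbf I)$ prior, for every rational design and prior variance and every response. For $0<\varepsilon\le1/2$ it is solved deterministically in time

$$(\text{input size})^{O(1)}\,(p+1)^{O(N)},\qquad N=O\!\left(\varepsilon^{-3/2}\log^6\frac{n+p}{\varepsilon p}\right),$$

where Poisson counts are written in unary. For fixed $\varepsilon$, this is polynomial when $n=O(p)$ and quasi-polynomial in all cases. Collinearity, high leverage and separation play no role. The same programme gives the volume of a rational polytope with $m$ given facets to within a factor $e^{\varepsilon p}$, with $m$ in place of $n+p$. To our knowledge, neither guarantee was previously available in deterministic subexponential time.

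## 2 Bayesian Generalised Linear Model

Let $\mathbf X$ be the $n\times p$ matrix with rows $\mathbf x_i^T$, and let

$$p(\mathbf y|\boldsymbol\beta)=\prod_{i=1}^n\exp\{y_i\mathbf x_i^T\boldsymbol\beta-b(\mathbf x_i^T\boldsymbol\beta)+c(y_i)\},\qquad\boldsymbol\beta\sim\mathcal N(\mathbf 0,\sigma_\beta^2\mathbf I).$$

Logistic regression has $b(u)=\log(1+e^u)$ and $c=0$. Poisson regression has $b(u)=e^u$ and $c(y)=-\log y!$.

Counting the prior as $p$ further factors, we have $p(\mathbf y)=(2\pi\sigma_\beta^2)^{-p/2}Z$, where

$$Z=\int_{\mathbb R^p}e^{-V(\boldsymbol\beta)}d\boldsymbol\beta,\qquad V(\boldsymbol\beta)=\sum_{i=1}^mf_i(\mathbf x_i^T\boldsymbol\beta),\tag{1}$$

$m=n+p$, and each $f_i$ is convex. Until Section 6.2 we study a general integral of the form (1) under the following conditions:

(A1) each $f_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex and polyhedral. That is, $t\ge f_i(u)$ if and only if $h(u,t)\ge0$ for all $h$ in a finite list $\mathcal H_i$, where each $h$ is a *slope* $t-au-c$ or a *wall* $\pm u-c$;

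(A2) the vectors $\mathbf x_i$ are non-zero, and they and the lists $\mathcal H_i$ are rational, with total binary length $L$;

(A3) $0<Z<\infty$.

Condition (A3) forces $m\ge p$. We write $\nu=e^{-V}/Z$.

Throughout, $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_p)$, $\|g\|_r=(\mathbb E|g|^r)^{1/r}$ and $g_-=\max(-g,0)$. Entropy is denoted by $\mathrm{Ent}$, and $C$ denotes absolute constants.

## 3 Polynomial Variational Approximation of Bayesian Generalised Linear Models

A map $\mathbf S=(S_1,\dots,S_p)$ is *triangular* if $S_j$ depends only on $z_1,\dots,z_j$. If also $\partial_jS_j>0$ for each $j$, the variational lower bound for the law of $\mathbf S(\mathbf z)$ is

$$\log Z\ge\tfrac p2\log(2\pi e)+\sum_{j=1}^p\mathbb E\log\partial_jS_j-\sum_{i=1}^m\mathbb Ef_i(\mathbf x_i^T\mathbf S).\tag{2}$$

Equality holds for the Knothe–Rosenblatt map $\mathbf T$, which generates $\nu$ through its successive conditional quantile functions.

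Affine maps give the Gaussian variational approximation in its concave Cholesky form (Challis and Barber 2013). They can lose a constant per parameter. For instance, in logistic regression with $\mathbf X=\mathbf I$, $\mathbf y=\mathbf 1$ and $\sigma_\beta=1$, the posterior is a product of $p$ copies of one non-Gaussian law. The Kullback–Leibler divergence of a Gaussian from it is at least the sum of the $p$ marginal divergences.

Polynomial maps were proposed by El Moselhy and Marzouk (2012), and Kim et al. (2013) observed that fitting them to a log-concave posterior is a convex problem. Two difficulties remain. The degree must not grow quickly with $p$. Also, the expectations in (2) are now $p$-dimensional integrals, which are normally estimated by simulation. We remove these integrals by bounding each integrand with another polynomial, and certifying the bound approximately with a sum of squares.

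Let $1/\varepsilon\ge2$ be an integer, and put

$$\kappa=\frac{\varepsilon p}{m},\qquad M=\Big\lceil\frac{C_0}\kappa\Big\rceil,\qquad\delta=M^{-25},\qquad N=\big\lceil C_1\varepsilon^{-3/2}\log^6(1/\kappa)\big\rceil,\tag{3}$$

where $C_0\ge100$ and then $C_1$ are sufficiently large absolute constants. Let $\mathcal K$ be the convex cone of polynomials $g(\mathbf z)$ of degree at most $2N$ such that

$$\|g\|_2\le M\,\mathbb Eg\qquad\text{and}\qquad\|g-s\|_2\le\delta\,\mathbb Eg\tag{4}$$

for some sum of squares $s$ of degree at most $2N$. Every $g\in\mathcal K$ has $\|g_-\|_2\le\delta\,\mathbb Eg$.

To handle the logarithm, let $B$ be an integer, polynomial in $L$ and $1/\varepsilon$, which is fixed in Section 5.2. Chords on a geometric grid give a rational convex polyhedral function $f_0$ with domain $[2^{-B},\infty)$ and

$$0\le f_0(u)+\log\min(u,2^B)\le\varepsilon.\tag{5}$$

Its list $\mathcal H_0$ consists of $O(B/\varepsilon)$ slopes and the wall $u-2^{-B}$.

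The unknowns of our programme are polynomials $S_1,\dots,S_p$, $\tau_1,\dots,\tau_p$ and $t_1,\dots,t_m$ of degree at most $2N$, where $S_j$ and $\tau_j$ depend only on $z_1,\dots,z_j$. The programme is

$$\begin{aligned}\text{maximise}\quad&\mathcal L=\tfrac p2\log(2\pi e)-\sum_j\mathbb E\tau_j-\sum_i\mathbb Et_i\\
\text{subject to}\quad&h(\mathbf x_i^T\mathbf S,t_i)\in\mathcal K&&(1\le i\le m,\ h\in\mathcal H_i),\\
&h(\partial_jS_j,\tau_j)\in\mathcal K&&(1\le j\le p,\ h\in\mathcal H_0),\\
&\|\tau_j-\mathbb E\tau_j\|_2\le M&&(1\le j\le p).\end{aligned}\tag{6}$$

It is a semidefinite programme, and the only integrals in it are Gaussian moments.

Convex hierarchies have been used before for the free energy of dense spin systems (Jain, Koehler and Risteski 2019) and for volumes (Henrion, Lasserre and Savorgnan 2009). The feature of (6) is that, for every design, its degree depends only on $\varepsilon$ and the ratio $m/p$.

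## 4 Approximation by Squares

This section shows that, after slight smoothing, every non-negative function is close to the square of a polynomial whose degree does not depend on the dimension. Lee, Raghavendra and Steurer (2015) proved a related statement, in which densities of high entropy are approximated by squares against low-degree tests. We need approximation in norm, with degree polylogarithmic in the error.

Let $J_k$ be the projection onto the Hermite polynomials of degree $k$. Put $J_{\le k}=\sum_{j\le k}J_j$ and $P_r=\sum_kr^kJ_k$. For $0\le r\le1$, Mehler's formula states that $P_rf(\mathbf x)=\mathbb Ef(r\mathbf x+\sqrt{1-r^2}\,\mathbf z)$.

**Lemma 1.** (Nelson 1973; Weissler 1979) *In every dimension:*

*(i) $\|J_kf\|_2\le(q-1)^{-k/2}\|f\|_q$ for $1<q\le2$;*

*(ii) $\|P_rf\|_4\le\|f\|_4$ for all complex $r$ with $\big|\arg\frac{1+r}{1-r}\big|\le\pi/3$.*

The next proof follows the use of conformal maps by Eskenazis and Ivanisvili (2020).

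**Lemma 2.** *Let $0\le r\le1-t<1$ and $\eta=(t/2)^{3/2}$. For every real $f\in L^4$ and every $D$, there is a real polynomial $s$ of degree at most $D$ with $\|P_rf-s\|_4\le\eta^{-1}e^{-\eta D}\|f\|_4$.*

*Proof.* Define $r(w)$ on the unit disc by

$$\frac{1+r(w)}{1-r(w)}=\Big(\frac{1+w}{1-w}\Big)^{2/3},$$

and expand $P_{r(w)}f=\sum_kc_kw^k$. As $r(0)=0$, each $c_k$ is a real polynomial of degree at most $k$. Lemma 1(ii) and Cauchy's estimate give $\|c_k\|_4\le\|f\|_4$. The given $r$ equals $r(w)$ for some $0\le w\le1-\eta$. Truncating the series after $k=D$ gives the claim. □

**Result 1.** *Let $0<\alpha\le\varepsilon\le1/2$ and $\rho=e^{-\varepsilon}$. For every non-negative $\zeta\in L^4$, in any dimension, there is a real polynomial $s$ of degree at most $C\varepsilon^{-3/2}\log^6(1/\alpha)$ such that*

$$\|P_\rho\zeta-s^2\|_2\le\alpha\|\zeta\|_4.$$

*Proof.* Assume that $\|\zeta\|_4=1$. Put $a=\alpha/10$ and $\ell=\log(1/a)$, and let $\zeta'$ be $\zeta$ clipped to $[a,1/a]$. Then $\|\zeta-\zeta'\|_2\le2a$. We approximate $u=\sqrt g$, where $g=P_\rho\zeta'$ also takes values in $[a,1/a]$.

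We first bound the derivatives of $u$ in the Hilbert–Schmidt norm $|\cdot|$. Fix $\mathbf x$, let $\sigma^2=1-\rho^2\ge\varepsilon$, and put $F(\mathbf z)=\zeta'(\rho\mathbf x+\sigma\mathbf z)$. Differentiating the Gaussian kernel gives

$$|\nabla^kg(\mathbf x)|=(\rho/\sigma)^k\sqrt{k!}\,\|J_kF\|_2.$$

Since $\mathbb EF=g(\mathbf x)$ and $F\le a^{-2}g(\mathbf x)$, we have $\|F\|_{1+1/\ell}\le e^2g(\mathbf x)$. Hence, by Lemma 1(i),

$$\frac{|\nabla^kg(\mathbf x)|}{k!\,g(\mathbf x)}\le\Gamma^k\quad(k\ge1),\qquad\Gamma=e^2\sqrt{\ell/\varepsilon}.$$

Substitute the Taylor series of $g/g(\mathbf x)$ at $\mathbf x$ into the binomial series of the square root, whose coefficients have modulus at most one. The term of order $k$ is a sum over the $2^{k-1}$ compositions of $k$. Each summand is a symmetrised tensor product of norm at most $\Gamma^k$. Therefore

$$|\nabla^ku|\le a^{-1/2}k!\,(2\Gamma)^k.$$

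Now fix $k=\lceil3\ell\rceil$ and $K=k+\lceil(32k\Gamma)^2\rceil$, so that $K\le C\ell^3/\varepsilon$. The identity $\mathbb E|\nabla^ku|^2=\sum_jj(j-1)\cdots(j-k+1)\|J_ju\|_2^2$ yields

$$\|u-J_{\le K}u\|_2\le16^{-k}a^{-1/2}.$$

To square the approximation we need it in $L^4$. Let $t=1/(16K)$ and $v=(I-P_{1-t})^ku$. The multiplier $\{1-(1-t)^j\}^k$ is at most $16^{-k}$ for $j\le K$, and at most one for all $j$. Thus $\|v\|_2\le2\cdot16^{-k}a^{-1/2}$. Also $\|v\|_\infty\le2^ka^{-1/2}$, and so

$$\|v\|_4\le(\|v\|_2\|v\|_\infty)^{1/2}\le2^{-k}a^{-1/2}\le a^{3/2}.$$

The difference $u-v$ is a linear combination of the functions $P_{(1-t)^i}u$, $1\le i\le k$, with coefficients of total modulus below $2^k$. By Lemma 2, it is within $a^{3/2}$ in $L^4$ of a polynomial $s$ of degree

$$\big\lceil\eta^{-1}\log(2^ka^{-2}\eta^{-1})\big\rceil\le C\varepsilon^{-3/2}\ell^{11/2}.$$

Then $\|u-s\|_4\le2a^{3/2}$, so $\|g-s^2\|_2\le\|u-s\|_4\|u+s\|_4\le8a$. Adding the clipping error gives $10a=\alpha$. □

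## 5 Validity and Tightness

### 5.1 Validity

A feasible map in (6) need not be monotone, and it may cross many of the walls, so (2) does not apply to it directly. We show that these defects cost little. The first lemma ensures that the loss does not depend on the lengths of the lists $\mathcal H_i$.

**Lemma 3.** *Let $\mathbf W$ be a square integrable random vector in $\mathbb R^2$ with mean $\bar{\mathbf w}$, let $\mathcal H$ be a finite set of affine functions, and let $0<\delta'\le M'$. Suppose that*

$$\|h(\mathbf W)\|_2\le M'h(\bar{\mathbf w})\quad\text{and}\quad\|h(\mathbf W)_-\|_2\le\delta'h(\bar{\mathbf w})\qquad(h\in\mathcal H).$$

*Then there is a continuous function $\theta\ge0$ of $\mathbf W$ with $\|\theta\|_2\le5\sqrt{M'\delta'}$ such that, almost surely,*

$$h\big(\bar{\mathbf w}+(\mathbf W-\bar{\mathbf w})/\lambda\big)\ge0\qquad\text{for all }h\in\mathcal H\text{ and }\lambda\ge1+\theta.$$

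*Proof.* If $h(\bar{\mathbf w})=0$, then $h(\mathbf W)=0$ almost surely and $h$ may be discarded. For the other $h$, put $\xi_h=h(\mathbf W)/h(\bar{\mathbf w})-1$ and $\theta=\max_h(1+\xi_h)_-$. The required inequality is $1+\xi_h/\lambda\ge0$, which holds for $\lambda\ge1+\theta$.

The $\xi_h$ lie in the ball of radius $M'$ of a subspace of $L^2$ of dimension at most two. Let $r=\sqrt{M'\delta'}$, and choose a maximal $r$-separated subset of them. It has at most $(3M'/r)^2$ members. If $(e_l)$ is an orthonormal basis of the subspace, each $\xi_h$ differs pointwise from some member by at most $r(\sum_le_l^2)^{1/2}$. Hence $\|\theta\|_2\le3M'\delta'/r+\sqrt2\,r\le5r$. □

**Result 2.** *Assume (A1)–(A3). At any feasible point of (6), with $\boldsymbol\mu=\mathbb E\mathbf S$, and for every $\mathbf v\in\mathbb R^p$,*

$$\mathcal L\le\log\int\exp\{\mathbf v^T(\boldsymbol\beta-\boldsymbol\mu)-V(\boldsymbol\beta)\}\,d\boldsymbol\beta+4\varepsilon p.$$

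*In particular, $\mathcal L\le\log Z+4\varepsilon p$.*

*Proof.* Call the integral $Z_{\mathbf v}$. We may assume that it is finite.

*Step 1: making the map monotone.* Apply Lemma 3 to $(\partial_jS_j,\tau_j)$ and $\mathcal H_0$. This gives $\theta_j(z_1,\dots,z_j)\ge0$ with $\|\theta_j\|_2\le\delta_1=5M^{-12}$. By continuity, the conclusion of the lemma holds at every $\mathbf z$.

Let $A_j$ be the antiderivative of $\theta_j$ in $z_j$ that has mean zero given $z_1,\dots,z_{j-1}$. The Gaussian Poincaré inequality gives $\|A_j\|_2\le\delta_1$. The $A_j$ are martingale differences, and hence orthogonal. For any polynomial $g$, define

$$\tilde g=g+\sum_j\mathbb E(\partial_jg)A_j.$$

This operation is linear, and it preserves constants and means. As $\mathbb E\partial_jg=\mathbb Ez_jg$, Bessel's inequality gives

$$\|\tilde g-g\|_2\le\delta_1\|g\|_2.\tag{7}$$

The map $\tilde{\mathbf S}$ is triangular, with $\partial_j\tilde S_j=\partial_jS_j+\theta_j\mathbb E\partial_jS_j$. By Lemma 3 with $\lambda=1+\theta_j$, the point

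$$\Big(\frac{\partial_j\tilde S_j}{1+\theta_j},\ \mathbb E\tau_j+\frac{\tau_j-\mathbb E\tau_j}{1+\theta_j}\Big)$$

lies in the epigraph of $f_0$. Thus $\partial_j\tilde S_j\ge2^{-B}$, and by (5) the second coordinate is at least $-\log\partial_j\tilde S_j$. The mean of that coordinate is at most $\mathbb E\tau_j+M\delta_1\le\mathbb E\tau_j+\varepsilon$. A change of variables now gives

$$\mathrm{Ent}(\tilde{\mathbf S})\ge\tfrac p2\log(2\pi e)-\sum_j\mathbb E\tau_j-\varepsilon p.\tag{8}$$

*Step 2: recording the violations.* If $g=h(\mathbf x_i^T\mathbf S,t_i)$ with $h\in\mathcal H_i$, then $\tilde g=h(\mathbf x_i^T\tilde{\mathbf S},\tilde t_i)$. By (4) and (7), Lemma 3 applies to $(\mathbf x_i^T\tilde{\mathbf S},\tilde t_i)$ with $M'=2M$ and $\delta'=2M\delta_1$. It gives $\theta_i'\ge0$ with $\mathbb E\theta_i'\le10M\sqrt{\delta_1}\le M^{-4}$. Put

$$K_i=\lfloor\theta_i'/\varepsilon\rfloor,\qquad\lambda_i=1+\varepsilon(K_i+1),\qquad\Lambda=1+2\varepsilon.$$

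Then $\lambda_i\ge1+\theta_i'$, $\mathbb E\lambda_i\le\Lambda$ and $\mathbb EK_i\le M^{-3}$. A non-negative integer variable with mean $a$ has entropy at most that of the geometric law, which is $\log(1+a)+a\log(1+1/a)\le2\sqrt a$. Therefore

$$\mathrm{Ent}(\boldsymbol\lambda)\le2mM^{-3/2}\le m\kappa=\varepsilon p.\tag{9}$$

Write $\mathbf Y=\tilde{\mathbf S}-\boldsymbol\mu$ and $\psi_i(u)=f_i(\mathbf x_i^T\boldsymbol\mu+u)-\mathbb Et_i$. Members of $\mathcal K$ have non-negative means, so $\psi_i(0)\le0$. The conclusion of Lemma 3 reads

$$\lambda_i\psi_i(\mathbf x_i^T\mathbf Y/\lambda_i)\le\tilde t_i-\mathbb Et_i.\tag{10}$$

*Step 3: averaging the violations.* For $\mathbf w\in\mathbb R^p$ and $\mathbf l\in(0,\infty)^m$, define

$$U(\mathbf w,\mathbf l)=\frac1\Lambda\Big\{\sum_il_i\psi_i(\mathbf x_i^T\mathbf w/l_i)-\mathbf v^T\mathbf w\Big\},\qquad G(\mathbf l)=\log\int e^{-U(\mathbf w,\mathbf l)}d\mathbf w.$$

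As $\psi_i(0)\le0$, the function $U$ is non-increasing in each $l_i$, and so $G$ is non-decreasing. Positive powers of an integrable log-concave function are integrable. Hence $G$ is finite at the multiples of $\mathbf 1$, and therefore everywhere. The perspective of a convex function is jointly convex, so $G$ is concave by the theorem of Prékopa (1973) that marginals preserve log-concavity. By Jensen's inequality,

$$\mathbb EG(\boldsymbol\lambda)\le G(\Lambda\mathbf 1)=p\log\Lambda+\log Z_{\mathbf v}+\sum_i\mathbb Et_i.\tag{11}$$

Consider the probability density $r(\mathbf w)=\sum_{\mathbf l}\Pr(\boldsymbol\lambda=\mathbf l)e^{-U(\mathbf w,\mathbf l)-G(\mathbf l)}$. By (10), $U(\mathbf Y,\boldsymbol\lambda)$ is bounded above by a variable of mean zero. Keeping only the term $\mathbf l=\boldsymbol\lambda$ of $r(\mathbf Y)$, we obtain

$$\mathrm{Ent}(\tilde{\mathbf S})=\mathrm{Ent}(\mathbf Y)\le-\mathbb E\log r(\mathbf Y)\le\mathrm{Ent}(\boldsymbol\lambda)+\mathbb EG(\boldsymbol\lambda).$$

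Combining this with (8), (9) and (11) proves the result. □

### 5.2 Tightness

We obtain a good feasible point by smoothing and truncating the Knothe–Rosenblatt map. Result 1 measures error against a fourth moment, whereas (4) measures it against a mean, so these must be compared. We use the standard inequality

$$\|R\|_4\le24^{1/4}\,\mathbb ER\le3\,\mathbb ER,\tag{12}$$

which holds for any $R\ge0$ with a log-concave density (Barlow and Proschan 1975).

**Lemma 4.** *Let $\mathbf T$ be the Knothe–Rosenblatt map from $\mathcal N(\mathbf 0,\mathbf I_p)$ to a log-concave density, and let $d_j=\partial_jT_j$. Then*

$$\|d_j\|_4\le C\,\mathbb Ed_j\qquad\text{and}\qquad\|\log(d_j/\mathbb Ed_j)\|_4\le C.$$

*Proof.* Suppose first that $R$ has a non-increasing log-concave density on $(0,\infty)$ with supremum $1/w$. Its hazard rate is non-decreasing and starts at $1/w$, so $1-r/w\le\Pr(R>r)\le e^{-r/w}$. Hence

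$$w/2\le\mathbb ER\le w\qquad\text{and}\qquad\|\log(R/w)\|_4\le C.\tag{13}$$

Let $f(\mathbf u,y)$ be the marginal density of the first $j$ coordinates of the target, with $y$ the last of them. Put $w(\mathbf u)=1/\sup_yf(y|\mathbf u)$. The non-increasing rearrangement of $f$ in its last variable is

$$f^*(\mathbf u,r)=\sup_y\min\{f(\mathbf u,y),f(\mathbf u,y+r)\},\qquad r>0,$$

and this formula shows that $f^*$ is log-concave. Let $(\mathbf U,R)$ have density $f^*$, so that $\mathbf U$ has the law of $(T_1,\dots,T_{j-1})$. Then (13) holds conditionally on $\mathbf U$ with $w=w(\mathbf U)$. It also holds marginally, with some constant $w_0$. Together with (12), these facts give

$$\mathbb Ew(\mathbf U)\ge w_0/2,\qquad\|w(\mathbf U)\|_4\le2\|R\|_4\le6w_0,\qquad\|\log\{w(\mathbf U)/w_0\}\|_4\le C.$$

Let $I(v)$ be the conditional density $f(\cdot|\mathbf u)$ evaluated at its own $v$-quantile. Log-concavity makes $I$ concave on $(0,1)$, and so $\min(v,1-v)\le w(\mathbf u)I(v)\le1$. With $\phi$ and $\Phi$ the standard normal density and distribution function, we have $d_j=\phi(z_j)/I(\Phi(z_j))$. Therefore

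$$\phi(z_j)\le\frac{d_j}{w(T_1,\dots,T_{j-1})}\le\frac{\phi(z_j)}{\Phi(-|z_j|)}\le1+|z_j|.$$

Since $z_j$ is independent of $T_1,\dots,T_{j-1}$, both claims follow. □

**Result 3.** *Assume (A1)–(A3). If $B$ is a sufficiently large polynomial in $L$ and $1/\varepsilon$, then (6) has a feasible point with*

$$\mathcal L\ge\log Z-5\varepsilon p.$$

*For some $B'$ polynomial in $L$ and $1/\varepsilon$, all polynomials at this point, including the sums of squares, have norm at most $2^{B'}$, and all norm inequalities hold with slack at least $2^{-B'}$.*

*Proof.* Let $\mathbf T$ be the Knothe–Rosenblatt map to $\nu$. Put $\rho=e^{-\varepsilon}$, $\omega=2^{1-B}$ and $D_j=\rho d_j+\omega$, and take

$$\mathbf S=J_{\le2N}P_\rho\mathbf T+\omega\mathbf z,\qquad t_i=J_{\le2N}P_\rho\{f_i(\mathbf x_i^T\mathbf T)+\kappa\},\qquad\tau_j=J_{\le2N-1}P_\rho\{f_0(D_j)+\kappa\}.$$

These depend on the correct variables. Gaussian integration by parts gives $\partial_jS_j=J_{\le2N-1}P_\rho D_j$. Thus each polynomial that is required to lie in $\mathcal K$ has the form

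$$g=J_{\le k}P_\rho\zeta+e,\qquad k\in\{2N-1,2N\}.\tag{14}$$

Here $\zeta\ge0$ is either $h(\mathbf x_i^T\mathbf T,f_i(\mathbf x_i^T\mathbf T)+\kappa)$ or $h(D_j,f_0(D_j)+\kappa)$. In the first case, $e$ is $\omega\mathbf x_i^T\mathbf z$ times the coefficient of $u$ in $h$. In the second case, $e=0$. In both cases $\mathbb Eg=\mathbb E\zeta$.

*Step 1: the choice of $B$.* By (A3), the set $\{V\le\min V+1\}$ is bounded and has non-empty interior. It is a projection of a rational polyhedron of size polynomial in $L$. For some $L'$ polynomial in $L$, it therefore lies in the ball of radius $2^{L'}$ about the origin and contains a ball of radius $2^{-L'}$ (Grötschel, Lovász and Schrijver 1988, Section 6.2). By convexity, $V(\boldsymbol\beta)-\min V\ge2^{-L'-1}\|\boldsymbol\beta\|-2$.

It follows that $\mathbb E\|\mathbf T\|^2$ is at most exponential in a polynomial of $L$. The same is then true of $\mathbb Ed_j=\mathbb Ez_jT_j$ and of $\|f_i(\mathbf x_i^T\mathbf T)\|_2$. It is also true of $1/\nu$ on the small ball, and hence of $1/\mathbb E\zeta$ for a wall in $\mathcal H_i$, $i\ge1$. For a slope we have $\mathbb E\zeta\ge\kappa$. None of these bounds involves $B$. We may therefore choose $B$ so that, for every $j$ and every constraint,

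$$2^{-B}\mathbb Ed_j\le\varepsilon,\qquad\mathbb E\zeta\ge2^{-B},\qquad\|e\|_2\le\tfrac14\delta\,\mathbb E\zeta.\tag{15}$$

*Step 2: moments.* We claim that in every case

$$\|\zeta\|_4\le(C/\kappa)\,\mathbb E\zeta\le\tfrac12M\,\mathbb E\zeta.\tag{16}$$

For walls this follows from (12) if $i\ge1$, and from Lemma 4 for the wall in $\mathcal H_0$. For slopes it suffices to show that $\|\zeta\|_4\le C(1+\mathbb E\zeta)$, because $\mathbb E\zeta\ge\kappa$.

Take a slope in $\mathcal H_i$ with $i\ge1$, and let $E$ be an independent standard exponential variable. The pair $(\mathbf T,f_i(\mathbf x_i^T\mathbf T)+E)$ has density proportional to

$$\exp\Big\{-t-\sum_{l\ne i}f_l(\mathbf x_l^T\boldsymbol\beta)\Big\}\,1\{t\ge f_i(\mathbf x_i^T\boldsymbol\beta)\},$$

which is log-concave. So (12) applies to its affine image $\zeta-\kappa+E$, and $\|\zeta\|_4\le3(1+\mathbb E\zeta)$.

Now take a slope $t-au-c$ in $\mathcal H_0$. Since $f_0$ is bounded on its domain, $a\le0$. Put $\bar D=\mathbb ED_j$. The ratio $D_j/\bar D$ is a convex combination of $d_j/\mathbb Ed_j$ and $1$, so Lemma 4 and (5) give

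$$\|D_j\|_4\le C\bar D,\qquad\|f_0(D_j)-f_0(\bar D)\|_4\le C.\tag{17}$$

Let $\chi(u)=f_0(u)-au-c$, so that $\zeta=\chi(D_j)+\kappa$. Jensen's inequality gives $0\le\chi(\bar D)\le\mathbb E\zeta$. As $\bar D/2\ge2^{-B}$, we also have

$$0\le\chi(\bar D/2)\le\chi(\bar D)+\log2+\varepsilon-|a|\bar D/2.$$

Hence $|a|\bar D\le C(1+\mathbb E\zeta)$, and (17) completes the proof of (16).

*Step 3: feasibility.* Apply Result 1 with $\alpha=\delta/(2M)$. For $C_1$ large enough, the polynomial $s$ has degree at most $N$, and $\rho^N\le\alpha$. By (14)–(16),

$$\|g-s^2\|_2\le(\alpha+\rho^N)\|\zeta\|_4+\|e\|_2\le\tfrac34\delta\,\mathbb Eg,\qquad\|g\|_2\le\tfrac34M\,\mathbb Eg.$$

By (17), $\|\tau_j-\mathbb E\tau_j\|_2\le M/2$. The point is therefore feasible, and the statements about norms and slack follow from Step 1.

*Step 4: the objective.* We have $\sum_i\mathbb Et_i=\mathbb EV(\mathbf T)+\varepsilon p$. By (5) and (15),

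$$\mathbb E\tau_j\le\kappa+\varepsilon-\mathbb E\log(\rho d_j)+2^{-B}\mathbb Ed_j\le-\mathbb E\log d_j+4\varepsilon.$$

Since $\mathbf T$ gives equality in (2), $\mathcal L\ge\log Z-5\varepsilon p$. □

## 6 Deterministic Computation

### 6.1 Polyhedral Models

**Result 4.** *Assume (A1)–(A3), and let $N$ be given by (3). A deterministic algorithm finds a feasible point of (6) with*

$$\log Z-6\varepsilon p\le\mathcal L\le\log Z+4\varepsilon p$$

*in $L^{O(1)}(p+1)^{O(N)}$ bit operations.*

*Proof.* Represent the unknown polynomials by their coefficients in the monic Hermite basis. Represent each sum of squares by a positive semidefinite Gram matrix in the same basis. As $1/\varepsilon\le CN$, the programme has size $L^{O(1)}(p+1)^{O(N)}$. Each constraint either states that a matrix is positive semidefinite, or bounds the square root of a rational convex quadratic by a rational affine function. Membership can therefore be tested exactly, and a separating hyperplane found, in polynomial time.

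Add a small multiple of the identity to each Gram matrix at the point of Result 3. By the bounds on norms and slack, there is an integer $Q=L^{O(1)}(p+1)^{O(N)}$ with the following property. Within distance $2^Q$ of the origin lies a ball of radius $2^{-Q}$ consisting of feasible points with $\mathcal L\ge\log Z-6\varepsilon p$.

Run the central-cut ellipsoid method (Grötschel, Lovász and Schrijver 1988, Section 3.2). Cut by a violated constraint when the centre is infeasible, and by the objective when it is feasible. After a number of steps polynomial in $Q$ and the size of the programme, the ellipsoid has smaller volume than the ball. Some point of the ball has then been removed, and only an objective cut can have removed it. The best feasible centre thus satisfies the lower bound. The upper bound is Result 2. □

### 6.2 Logistic and Poisson Regression

**Result 5.** *Consider logistic or Poisson regression with prior $\mathcal N(\mathbf 0,\sigma_\beta^2\mathbf I)$. Let $\mathbf X$ and $\sigma_\beta^2>0$ be rational, let $(\mathbf X,\mathbf y,\sigma_\beta^2)$ have binary length $L$, and let $0<\varepsilon\le1/2$. A deterministic algorithm returns $\widehat\ell$ and $\widehat{\boldsymbol\mu}$ such that*

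$$|\widehat\ell-\log p(\mathbf y)|\le\varepsilon p\qquad\text{and}\qquad\|\widehat{\boldsymbol\mu}-\mathbb E(\boldsymbol\beta|\mathbf y)\|^2\le\varepsilon\sigma_\beta^2p.$$

*It uses $(L+\sum_iy_i)^{O(1)}(p+1)^{O(N)}$ bit operations, where $N=O\big(\varepsilon^{-3/2}\log^6\frac{n+p}{\varepsilon p}\big)$.*

*Proof.* We may assume that $1/\varepsilon$ is an integer. Zero rows of $\mathbf X$ contribute known constants and may be deleted. In (1), each $f_i$ is either the negative logarithm of a probability or $u^2/(2\sigma_\beta^2)$, so $f_i\ge0$.

Take an integer $H\ge V(\mathbf 0)+2p+2\log(2/\varepsilon)$ that is polynomial in $L$, $\sum_iy_i$ and $1/\varepsilon$. Convexity gives $V(\boldsymbol\beta/2)\le\{V(\boldsymbol\beta)+V(\mathbf 0)\}/2$, and so $\mathbb E_\nu e^{\{V-V(\mathbf 0)\}/2}\le2^p$. By Markov's inequality, $\nu(V>H)\le\varepsilon/2$.

We next construct rational convex polyhedral functions $f_i^+\ge f_i$ with $f_i^+\le f_i+\kappa$ on $\{f_i\le H\}$. Apart from a possible tail on which $f_i\le\kappa/2$ and $f_i$ decreases to zero, this set lies in an interval of polynomial length on which $f_i''$ is polynomially bounded. For the prior factors this holds after rescaling $u$ by a rational approximation of $\sigma_\beta$. Evaluate $f_i$ on a sufficiently fine uniform grid of polynomial size, round the values up, and take the lower convex hull. Continue it as a constant along the tail, if there is one, and by $+\infty$ otherwise.

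Let $Z^+$ be the integral (1) for the functions $f_i^+$. On $\{V\le H\}$ every $f_i$ is at most $H$, so

$$(1-\varepsilon/2)e^{-\varepsilon p}Z\le Z^+\le Z.$$

Result 4 applied to $Z^+$ gives a feasible point with $\log Z-8\varepsilon p\le\mathcal L\le\log Z+4\varepsilon p$. Take $\widehat\ell=\mathcal L-\frac p2\log(2\pi\sigma_\beta^2)$, evaluated to within $\varepsilon$, and $\widehat{\boldsymbol\mu}=\mathbb E\mathbf S$.

Every exponential tilt of $\nu$ has covariance at most $\sigma_\beta^2\mathbf I$ (Brascamp and Lieb 1976). Since $f_i^+\ge f_i$, Result 2 shows that for all $\mathbf v$,

$$-12\varepsilon p\le\log\mathbb E_\nu e^{\mathbf v^T(\boldsymbol\beta-\widehat{\boldsymbol\mu})}\le\mathbf v^T(\mathbb E_\nu\boldsymbol\beta-\widehat{\boldsymbol\mu})+\tfrac12\sigma_\beta^2\|\mathbf v\|^2.$$

Minimising over $\mathbf v$ gives $\|\widehat{\boldsymbol\mu}-\mathbb E_\nu\boldsymbol\beta\|^2\le24\varepsilon\sigma_\beta^2p$. Replacing $\varepsilon$ by $\varepsilon/24$ completes the proof. □

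Taking $\varepsilon$ of order $1/\log p$ gives an error of $o(p)$ in quasi-polynomial time, along every sequence of designs with $p\to\infty$.

### 6.3 Volumes of Polytopes

**Result 6.** *Let $\mathcal P\subset\mathbb R^p$ be a bounded polytope with non-empty interior, given by $m$ rational inequalities of total binary length $L$, and let $0<\varepsilon\le1/2$. A deterministic algorithm computes its volume to within a factor $e^{\varepsilon p}$ in $L^{O(1)}(p+1)^{O(N)}$ bit operations, where $N=O\big(\varepsilon^{-3/2}\log^6\frac m{\varepsilon p}\big)$.*

*Proof.* For each inequality $\mathbf x_i^T\boldsymbol\beta\le c_i$ with $\mathbf x_i\ne\mathbf 0$, take $\mathcal H_i=\{t,\ c_i-u\}$. Then $Z$ is the volume of $\mathcal P$. Apply Result 4 with $1/\lceil7/\varepsilon\rceil$ in place of $\varepsilon$. □

Thus $\mathrm{vol}(\mathcal P)^{1/p}$ has a deterministic polynomial-time approximation scheme when $m=O(p)$, and a quasi-polynomial one for all $m$. The explicit list of inequalities matters here. For a general convex body given only by an oracle, no deterministic polynomial-time algorithm attains even a factor $C^p$ (Bárány and Füredi 1987).

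## 7 Conclusion

The constant loss per parameter of the Gaussian variational bound can be removed without simulation. For logistic and Poisson regression with a Gaussian prior, one convex programme determines the log marginal likelihood to any fixed error per parameter, whatever the design. It takes polynomial time when $n=O(p)$ and quasi-polynomial time in general, with counts written in unary.

The guarantee concerns worst-case complexity, and the degree in (3) is far too large for practical use. The error is also $\varepsilon p$ on the logarithmic scale, whereas randomised algorithms attain $\varepsilon$. We have not closed that gap, nor obtained polynomial time when $n/p$ is unbounded.
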